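\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Direct Lyapunov Proof of the Stability Theorem for Input-Constrained ADRC of AUVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Le, Tan, Yang, Monty, and Pu for input-constrained active disturbance rejection control (ADRC) of autonomous underwater vehicles (AUVs). The theorem concerns a continuously differentiable vehicle model with symmetric positive definite inertia, a disturbance bounded together with its derivative, and a disturbance estimate that keeps a strict margin from the actuator limits. For a small control bandwidth, a fast filter, and a faster observer, it asserts that the commanded input respects those limits and that the error dynamics are semi-globally practically asymptotically stable. The original argument passes through two boundary-layer systems to a hierarchical singular perturbation theorem. Here, one quadratic function and one scalar differential inequality suffice. No hypothesis is added, and no bound on the input rate or on the derivative of the lumped uncertainty is assumed. The transient estimate obtained is exponential and independent of the filter and observer bandwidths.
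\end{abstract}

\begin{IEEEkeywords}
Active disturbance rejection control, Extended state observer, Input saturation, Lyapunov methods, Semi-global practical stability.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An autonomous underwater vehicle (AUV) must hold its pose against waves and currents with limited thrust and an imprecise hydrodynamic model \cite{fossen}. Active disturbance rejection control (ADRC) collects the unknown effects in one signal, reconstructs it with an extended state observer (ESO), and subtracts the estimate from the input \cite{han}. When the inertia differs from its nominal value, this signal contains the control input itself. Its derivative then depends on the controller being tuned, which is the main obstacle in a stability proof.

Several lines of work deal with this dependence. Extended high-gain observers recover the performance of a nominal design \cite{freidovich}, and disturbance observers give semi-global practical stability when the input gain is close enough to a nominal one \cite{ha}. Approximate dynamic inversion generates the input from a fast differential equation \cite{hovakimyan}. Lee, Mukherjee, and Khalil combine it with an extended high-gain observer in a loop with several time scales \cite{lee}. Quan, Du, and Cai analyze a filtered dynamic inversion law by taking the residual input as a state and summing two quadratic forms \cite{quan}. Their proof is the closest in technique to the one below, but it uses full state measurement and global growth bounds, and it does not treat saturation.

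Le, Tan, Yang, Monty, and Pu \cite{le} recently proposed input-constrained ADRC (IC-ADRC), in which the command is saturated and then low-pass filtered. Their Theorem~1 states that, under an actuator margin on the disturbance estimate, suitably separated bandwidths give semi-global practical asymptotic stability. Their argument, the only earlier one known to us, examines a reduced system and two boundary-layer systems and then invokes a hierarchical singular perturbation theorem.

This paper proves the same theorem, under the same hypotheses, without separating the loop into limiting systems. It contributes:
\begin{itemize}
\item A single quadratic function whose sublevel set keeps the command within its limits, given the margin, and whose derivative gives the stability estimate by completing two squares.
\item A choice of weights that also settles two points left open by the original argument: the growth of the uncertainty derivative with the filter bandwidth, and the growth of the vehicle's excursion as the control bandwidth decreases.
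\item An exponential transient bound that does not depend on the filter and observer bandwidths within their admissible range.
\end{itemize}

The controller and the error coordinates are those of \cite{le}. The general tools are classical: composite quadratic Lyapunov functions \cite{saberi}, domination by high gain on a compact sublevel set \cite{teel}, and low-gain scaling to avoid saturation \cite{lin}. No theorem from these works is invoked.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Problem Formulation}

This section fixes the notation and recalls the model and hypotheses of \cite{le}.

The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, $(a,b)$ is a stacked column vector, and $I$ is an identity matrix. Given limits $\tau_{\max}^i>0$, the map $\mathrm{sat}$ clips the $i$th entry of a vector in $\mathbb R^6$ to $[-\tau_{\max}^i,\tau_{\max}^i]$.

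Two textbook facts are used \cite{khalil}. First, for a Hurwitz matrix $H$, the matrix $P=\int_0^\infty e^{H^\top s}e^{Hs}\,ds$ is symmetric positive definite and satisfies $H^\top P+PH=-I$. Second, a differential equation on $\mathbb R^n$ that is continuous in time and locally Lipschitz in the state has unique maximal solutions, and a solution that is bounded on a finite interval $[t_0,T)$ extends beyond $T$.

\subsection{Vehicle Kinematics and Dynamics}

The pose $\eta\in\mathbb R^6$ and velocity $v\in\mathbb R^6$ form the state $x=(\eta,v)$, which obeys
\begin{equation}
\dot\eta=v,\qquad M(\eta)\dot v+N(x)=\tau+\tau_{\mathrm{wave}}(t).
\label{eq:plant}
\end{equation}
Here $\tau$ is the applied input, $\tau_{\mathrm{wave}}$ is the disturbance, and
\[
N(x)=C_{\mathrm{Cor}}(v,\eta)v+D(v,\eta)v+g(\eta)
\]
collects the Coriolis, damping, and hydrostatic forces. Only $\eta$ is measured. The following combines the standing model hypotheses of \cite{le} with its Assumption~1.

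\begin{assumption}
\label{as:model}
The maps $M$ and $N$ are continuously differentiable on $\mathbb R^6$ and $\mathbb R^{12}$, respectively, and $M(\eta)$ is symmetric positive definite for every $\eta$. The disturbance is continuously differentiable, and $\tau_{\mathrm{wave}}$ and $\dot\tau_{\mathrm{wave}}$ are bounded on $[0,\infty)$.
\end{assumption}

\subsection{Problem Formulation}

Set $M_n=M(0)$ and
\[
\mu=M(\eta)^{-1}\bigl(\tau+\tau_{\mathrm{wave}}-N(x)\bigr)-M_n^{-1}\tau,
\]
so that
\begin{equation}
\dot v=M_n^{-1}\tau+\mu.
\label{eq:mu}
\end{equation}
The lumped uncertainty of \cite{le} is $\sigma=M_n\mu$. We write $z=(\eta,v,\mu)$ and $\xi=\dot\mu$.

The controller will form an estimate $\hat\mu$ and a command $\tau_c$. The actuator-margin hypothesis of \cite{le} is that, for some $\delta>0$,
\begin{equation}
\bigl|[M_n\hat\mu(t)]_i\bigr|\le\tau_{\max}^i-\delta,\qquad i=1,\dots,6.
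\label{eq:margin}
\end{equation}
The task is to deduce the input constraint
\begin{equation}
|\tau_c^i(t)|\le\tau_{\max}^i,\qquad i=1,\dots,6,
\label{eq:limits}
\end{equation}
and to show that errors starting in a given ball decay to any prescribed accuracy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Method}

This section recalls the three components of IC-ADRC, derives the error equations, and then states and proves the theorem.

\subsection{ESO Design}

The observer has bandwidth $\lambda>0$ and state $\hat z=(\hat\eta,\hat v,\hat\mu)$:
\begin{equation}
\begin{aligned}
\dot{\hat\eta}&=\hat v+3\lambda(\eta-\hat\eta),\\
\dot{\hat v}&=M_n^{-1}\tau+\hat\mu+3\lambda^2(\eta-\hat\eta),\\
\dot{\hat\mu}&=\lambda^3(\eta-\hat\eta).
\end{aligned}
\label{eq:eso}
\end{equation}

\subsection{ADRC Design}

For a control bandwidth $\kappa>0$, the command is
\begin{equation}
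\tau_c=-K\hat z=-M_n(\kappa^2\hat\eta+2\kappa\hat v+\hat\mu),
\label{eq:command}
\end{equation}
where $K=[\,K_x\ \ M_n\,]$ and $K_x=[\,\kappa^2M_n\ \ 2\kappa M_n\,]$.

\subsection{Low-pass Filter}

The applied input is the state of a filter with bandwidth $\omega>0$:
\begin{equation}
\dot\tau=\omega(\tau_s-\tau).
\label{eq:filter}
\end{equation}
The \emph{saturated loop} uses $\tau_s=\mathrm{sat}(\tau_c)$, and the \emph{unsaturated loop} uses $\tau_s=\tau_c$. Each is a locally Lipschitz differential equation in $(x,\tau,\hat z)$. Along any solution, $\tau$ is $C^1$, so \eqref{eq:plant} shows that $v$ is $C^2$ and $\mu$ is $C^1$. Solutions are taken to be maximal, with initial time $t_0\ge0$.

\subsection{Closed-loop Error Dynamics}

As in \cite{le}, let $D_\lambda=\operatorname{diag}(\lambda^2I,\lambda I,I)$ and define
\begin{gather*}
\zeta=(\zeta_1,\zeta_2,\zeta_3)=D_\lambda(z-\hat z),\\
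\bar\tau=\tau-\tau_s+K(z-\hat z),\qquad \chi=(x,\bar\tau,\zeta),\\
\epsilon_2=1/\omega,\qquad \epsilon_1=\omega/\lambda.
\end{gather*}
In these variables, the filter \eqref{eq:filter} reads
\begin{equation}
\dot\tau=\omega\bigl(KD_\lambda^{-1}\zeta-\bar\tau\bigr).
\label{eq:rate}
\end{equation}
Whenever $\tau_s=\tau_c$, equations \eqref{eq:command} and \eqref{eq:mu} identify $\bar\tau$ as an acceleration error:
\begin{equation}
\bar\tau=\tau+Kz=M_n(\dot v+2\kappa v+\kappa^2\eta).
\label{eq:acc}
\end{equation}
On an interval where $\tau_s=\tau_c$, we solve \eqref{eq:acc} for $\dot v$, differentiate $\bar\tau=\tau+Kz$, and subtract \eqref{eq:eso} from the equations for $z$. This gives the error system of \cite{le},
\begin{equation}
\begin{aligned}
\dot x&=A_cx+B_c\bar\tau,\\
\epsilon_2\dot{\bar\tau}&=-\bar\tau+KD_\lambda^{-1}\zeta+\epsilon_2(K_x\dot x+M_n\xi),\\
\epsilon_1\epsilon_2\dot\zeta&=H\zeta+\epsilon_1\epsilon_2E\xi,
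\end{aligned}
\label{eq:error}
\end{equation}
where
\begin{gather*}
A_c=\begin{bmatrix}0&I\\-\kappa^2I&-2\kappa I\end{bmatrix},\qquad
B_c=\begin{bmatrix}0\\M_n^{-1}\end{bmatrix},\\
H=\begin{bmatrix}-3I&I&0\\-3I&0&I\\-I&0&0\end{bmatrix},\qquad
E=\begin{bmatrix}0\\0\\I\end{bmatrix}.
\end{gather*}

Conversely, when $\tau_s=\tau_c$, the pair $(\chi,t)$ determines $\dot v$ by \eqref{eq:acc}, then $\tau$ by \eqref{eq:plant}, $\mu$ by \eqref{eq:mu}, and finally $\hat z=z-D_\lambda^{-1}\zeta$. Thus \eqref{eq:error} is the unsaturated loop in new coordinates. The same formulas show that, for fixed bandwidths, $(x,\tau,\hat z)$ is bounded as long as $\chi$ is bounded and $\tau_s=\tau_c$.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:model} hold, and let $\Delta,\delta,\nu>0$. There is $\kappa^*>0$ such that the following statements hold for every $\kappa\in(0,\kappa^*)$.
\begin{enumerate}
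\item[(a)] The matrix $A_c$ is Hurwitz. In either loop with $\lambda\ge1$, the margin \eqref{eq:margin} implies \eqref{eq:limits} at every time at which $\|\chi(t)\|\le\Delta$.

\item[(b)] There is $\epsilon_2^*(\kappa)\in(0,1]$ such that, if
\begin{equation}
0<\epsilon_2<\epsilon_2^*(\kappa),\qquad 0<\epsilon_1<\epsilon_1^*:=\epsilon_2^2,
\label{eq:range}
\end{equation}
then every solution of \eqref{eq:error} with $\|\chi(t_0)\|\le\Delta$ exists for all $t\ge t_0$ and satisfies
\begin{equation}
\|\chi(t)\|\le\beta\bigl(\|\chi(t_0)\|,t-t_0\bigr)+\nu.
\label{eq:bound}
\end{equation}
Here $\beta(r,s)=c^2\kappa^{-1}e^{-\kappa s/2}r$ is of class $\mathcal{KL}$, and $c$ depends only on $M_n$. Along the solution, \eqref{eq:margin} implies \eqref{eq:limits} at every $t\ge t_0$.

\item[(c)] Under \eqref{eq:range}, the conclusions of (b) also hold for every solution of the saturated loop that has $\|\chi(t_0)\|\le\Delta$ and satisfies \eqref{eq:margin} throughout its interval of existence. In particular, such a solution never saturates.
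\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
We construct a sublevel set on which the margin excludes saturation, estimate one derivative on that set, and integrate.

\textit{Step 1: Lyapunov function and actuator limits.}
The characteristic polynomials of $A_c$ and $H$ are $(s+\kappa)^{12}$ and $(s+1)^{18}$, so both matrices are Hurwitz. Take $P=P^\top\succ0$ with $H^\top P+PH=-I$, and define
\begin{equation}
V=\underbrace{\|\kappa\eta\|^2+\|\kappa\eta+v\|^2}_{V_1}
+\underbrace{\bar\tau^\top M_n^{-1}\bar\tau}_{V_2}
+\underbrace{\zeta^\top P\zeta}_{V_3}.
\label{eq:V}
\end{equation}
This is a positive definite quadratic form in $\chi_\kappa=(\kappa\eta,v,\bar\tau,\zeta)$ whose coefficients depend only on $M_n$. Hence there is $c>0$, depending only on $M_n$, such that for all $\kappa\in(0,1]$,
\begin{equation}
\kappa\|\chi\|\le\|\chi_\kappa\|\le c\sqrt V,\qquad \sqrt V\le c\|\chi\|.
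\label{eq:equiv}
\end{equation}
The set $\Omega=\{\chi:V\le4c^2\Delta^2\}$ is therefore compact and contains the ball $\|\chi\|\le\Delta$.

Let $\lambda\ge1$ and $\chi\in\Omega$. Since $\hat\eta=\eta-\lambda^{-2}\zeta_1$ and $\hat v=v-\lambda^{-1}\zeta_2$, equation \eqref{eq:command} gives
\begin{equation}
\begin{aligned}
\|\tau_c+M_n\hat\mu\|&=\kappa\|M_n(\kappa\hat\eta+2\hat v)\|\\
&\le6\kappa\|M_n\|\,\|\chi_\kappa\|\le12\kappa c^2\Delta\|M_n\|.
\end{aligned}
\label{eq:lowgain}
\end{equation}
Choose
\[
\kappa^*=\min\Bigl\{1,\ \frac{\delta}{12c^2\Delta\|M_n\|}\Bigr\}
\]
and fix $\kappa\in(0,\kappa^*)$. Then \eqref{eq:margin} implies \eqref{eq:limits} everywhere on $\Omega$. This proves (a).

\textit{Step 2: Differential inequality.}
Let $\epsilon_2<1$ and $\epsilon_1<\epsilon_2^2$, so that $\lambda>\omega>1$. Take a solution as in (b) or (c). By \eqref{eq:equiv}, $V(t_0)\le c^2\Delta^2$. Let $[t_0,T)$ be the largest interval on which the solution exists and $V<4c^2\Delta^2$. On this interval $\tau_s=\tau_c$, by definition in case (b) and by Step~1 in case (c). Thus \eqref{eq:acc} and \eqref{eq:error} apply.

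In this step, $O(h)$ denotes a quantity whose norm on $[t_0,T)$ is at most a constant times $h$. The constant may depend on $\kappa$, $\Delta$, the model, and the disturbance bounds, but \emph{not} on $\omega$, $\lambda$, $t$, or the solution.

Compactness of $\Omega$ gives $\chi=O(1)$, $M(\eta)^{-1}=O(1)$, and $\dot x=A_cx+B_c\bar\tau=O(1)$. Since $\|D_\lambda^{-1}\|\le1$, equation \eqref{eq:rate} gives
\begin{equation}
\dot\tau=-\omega\bar\tau+O(\omega\|\zeta\|)=O(\omega).
\label{eq:taudot}
\end{equation}
Differentiating \eqref{eq:plant} yields
\[
M\ddot v=\dot\tau+\dot\tau_{\mathrm{wave}}-\dot M\dot v-\dot N.
\]
The last three terms are $O(1)$ by Assumption~\ref{as:model}, because $x$ and $\dot x$ are. With \eqref{eq:mu}, it follows that
\begin{equation}
\ddot v=M(\eta)^{-1}\dot\tau+O(1),\qquad
\xi=\ddot v-M_n^{-1}\dot\tau=O(\omega).
\label{eq:jerk}
\end{equation}

We now differentiate the three parts of $V$. By \eqref{eq:acc}, the derivative of $\kappa\eta+v$ is $-\kappa(\kappa\eta+v)+M_n^{-1}\bar\tau$, so
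\begin{align*}
\dot V_1&=-\kappa V_1-\kappa\|v\|^2+2(\kappa\eta+v)^\top M_n^{-1}\bar\tau\\
&\le-\kappa V_1+O(\|\bar\tau\|).
\end{align*}
By \eqref{eq:acc}, \eqref{eq:taudot}, and \eqref{eq:jerk},
\begin{align*}
\dot V_2&=2\bar\tau^\top(\ddot v+2\kappa\dot v+\kappa^2v)\\
&=-2\omega\,\bar\tau^\top M(\eta)^{-1}\bar\tau
+O\bigl(\|\bar\tau\|+\omega\|\bar\tau\|\|\zeta\|\bigr).
\end{align*}
By \eqref{eq:error} and \eqref{eq:jerk},
\[
\dot V_3=-\lambda\|\zeta\|^2+2\zeta^\top PE\xi
=-\lambda\|\zeta\|^2+O(\omega\|\zeta\|).
\]
On the compact set $\Omega$, we have $2M(\eta)^{-1}\succeq mI$ for some $m>0$. We also have $\bar\tau=O(1)$ and $\kappa(V_2+V_3)=O(\|\bar\tau\|+\|\zeta\|)$. Adding the three derivatives therefore gives a constant $L>0$ with
\begin{equation}
\begin{aligned}
\dot V+\kappa V
&\le\bigl(L\|\bar\tau\|-m\omega\|\bar\tau\|^2\bigr)
+\bigl(L\omega\|\zeta\|-\lambda\|\zeta\|^2\bigr)\\
&\le\frac{L^2}{4m\omega}+\frac{L^2\omega^2}{4\lambda}
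\le\Gamma\epsilon_2,
\end{aligned}
\label{eq:key}
\end{equation}
where $\Gamma=L^2(1+1/m)/4$. The second inequality completes the square in each bracket. The third uses $\omega^2/\lambda=\epsilon_1/\epsilon_2<\epsilon_2$.

\textit{Step 3: Invariance and convergence.}
Since $\Gamma$ does not depend on $\epsilon_1$, $\epsilon_2$, or the solution, we may set
\[
d=\min\{c\Delta,\ \kappa\nu/c\},\qquad
\epsilon_2^*(\kappa)=\min\{1,\ \kappa d^2/\Gamma\}.
\]
Under \eqref{eq:range}, inequality \eqref{eq:key} gives $\dot V+\kappa V\le\kappa d^2$. Integration yields
\begin{equation}
V(t)\le e^{-\kappa(t-t_0)}V(t_0)+d^2\le2c^2\Delta^2,\quad t\in[t_0,T).
\label{eq:decay}
\end{equation}
Suppose that $T$ is finite. The state $(x,\tau,\hat z)$ is bounded on $[t_0,T)$, so the solution extends beyond $T$. By \eqref{eq:decay} and continuity, $V<4c^2\Delta^2$ persists beyond $T$, contradicting maximality. Hence $T=\infty$.

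The solution thus stays in $\Omega$, where \eqref{eq:margin} implies \eqref{eq:limits}. Finally, \eqref{eq:equiv} and \eqref{eq:decay} give
\[
\|\chi(t)\|\le\frac c\kappa\sqrt{V(t)}
\le\frac{c^2}{\kappa}e^{-\kappa(t-t_0)/2}\|\chi(t_0)\|+\frac{cd}{\kappa}.
\]
Since $cd/\kappa\le\nu$, this proves (b) and (c). \hfill$\Box$

\begin{remark}
Parts (a) and (b) contain Theorem~1 of \cite{le}, with the parameters chosen in the same order. Part (c) makes its consequence for the saturated loop explicit. The condition $\lambda\ge1$ in (a) is automatic under \eqref{eq:range}. A lower bound on $\lambda$ is also implicit in \cite{le}, since the ball $\|\chi\|\le\Delta$ does not otherwise bound $\hat\eta$ and $\hat v$. Any fixed bound $\lambda\ge\lambda_0>0$ works in (a): replace the factor $6$ in \eqref{eq:lowgain} by $3+2\lambda_0^{-1}+\lambda_0^{-2}$ and adjust $\kappa^*$. \hfill$\circ$
\end{remark}

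\begin{remark}
The threshold $\epsilon_1^*=\epsilon_2^2$ keeps the proof short, but a small ratio $\omega/\lambda$ independent of $\omega$ is enough for tuning. Let $\lambda\ge\omega\ge1$, and write $a=\|\bar\tau\|$ and $b=\|\zeta\|$. Equations \eqref{eq:taudot} and \eqref{eq:jerk} give the finer bound $\xi=O(1+\omega a+\omega b)$. Step~2 then yields, for some constant $\ell>0$,
\[
\dot V+\kappa V\le-m\omega a^2-\lambda b^2+\ell(a+b)+\ell\omega b(a+b).
\]
We have $\ell ab\le ma^2/2+\ell^2b^2/(2m)$. If $\epsilon_1\le\min\{1,(2\ell+\ell^2/m)^{-1}\}$, the right-hand side is therefore at most
\[
\ell(a+b)-\frac{m\omega}{2}a^2-\frac\lambda2b^2
\le\frac{\ell^2}{2}\Bigl(1+\frac1m\Bigr)\epsilon_2.
\]
Step~3 now applies with $\Gamma=\ell^2(1+1/m)/2$. \hfill$\circ$
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparative Evaluation}

This section compares the proof with the argument in \cite{le}; nothing in it is needed for Theorem~\ref{th:main}. That argument checks the stability of three limiting systems and leaves their interconnection to a hierarchical singular perturbation theorem, which it does not state. Here the interconnection is handled entirely by \eqref{eq:key}. The weights in \eqref{eq:V} also remove two further tasks that the singular perturbation route would have to complete.

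\subsection{Effect of the Filter Bandwidth}

The argument in \cite{le} treats $\xi$ as bounded while $\epsilon_2\to0$, using an estimate that requires a bound on $\dot\tau$. However, \eqref{eq:rate} gives $\dot\tau=-\omega\bar\tau$ when $\zeta=0$, so no such bound is uniform in $\omega$ on the ball of initial conditions. Indeed, \eqref{eq:rate} and \eqref{eq:jerk} show that
\[
\epsilon_2M_n\xi=\bigl(M_nM(\eta)^{-1}-I\bigr)\bigl(KD_\lambda^{-1}\zeta-\bar\tau\bigr)+O(\epsilon_2).
\]
In the time $r=(t-t_0)/\epsilon_2$, the filter boundary layer is consequently
\[
\frac{d\bar\tau}{dr}=-M_nM(\eta)^{-1}\bar\tau.
\]
This agrees with the equation $d\bar\tau/dr=-\bar\tau$ used in \cite{le} only where $M(\eta)=M_n$. The weight $M_n^{-1}$ in $V_2$ cancels the left factor and leaves the positive definite matrix $M(\eta)^{-1}$. No closeness of $M(\eta)$ to $M_n$ is required, and the crude estimate $\xi=O(\omega)$ suffices for the observer.

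\subsection{Effect of the Control Bandwidth}

To exclude saturation, \cite{le} bounds $\hat\eta$ and $\hat v$ on a fixed compact set and lets $\kappa\to0$. Trajectories need not remain in that set. Even the nominal motion $\dot x=A_cx$ with $x(0)=(0,v_0)$ has
\[
\eta(t)=te^{-\kappa t}v_0,\qquad
\max_{t\ge0}\|\eta(t)\|=\frac{\|v_0\|}{e\kappa}.
\]
The function $V_1$ measures $\kappa\eta$ instead of $\eta$. The set $\Omega$ therefore widens enough to contain such excursions, while the feedback term in \eqref{eq:lowgain} still tends to zero with $\kappa$, uniformly on $\Omega$. One set thus serves for both the input constraint and the stability estimate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under its original model, disturbance, and actuator-margin hypotheses, the IC-ADRC stability theorem of \cite{le} follows from the quadratic function \eqref{eq:V} and the inequality $\dot V+\kappa V\le\Gamma\epsilon_2$. This inequality gives existence for all future time, confinement to a set on which the margin prevents saturation, and exponential convergence to the prescribed accuracy. As in the original theorem, the margin is assumed rather than derived, and compliance with a prescribed input-rate limit is not asserted.

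\end{document}
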